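\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\boldsymbol{\pi}}
\newcommand{\mmatrix}{\textnormal{\textsc{polytope-M-matrix}}}
\newcommand{\sat}{\textnormal{\textsc{3-sat}}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\begin{document}

\title{An elementary proof that polytope M-matrix testing \\ is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vlassis showed that it is NP-hard to decide whether the convex hull of finitely many matrices contains a nonsingular M-matrix. We give a short proof by direct reduction from \sat{}. It needs neither the Motzkin--Straus theorem nor any property of M-matrices beyond their definition, and its only calculation is the spectrum of a $2\times2$ matrix. It also shows that the problem is strongly NP-hard for tridiagonal matrices, as are the related questions about Hurwitz stability and spectral radius.
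\end{abstract}

\section{Introduction}

A linear system $\dot{\mathbf{z}}=-\A\mathbf{z}$ keeps nonnegative states nonnegative and is asymptotically stable exactly when $\A$ is a nonsingular M-matrix \citep{Berman94}. If $\A$ is only known to lie in a polytope, or can be chosen from one, it is natural to ask whether the polytope contains such a matrix. \citet{Vlassis12} proved that this question is NP-hard.

His proof starts from a graph and builds a bordered matrix whose determinant is a constant minus a quadratic form. It uses the Schur determinant formula and the description of M-matrices by leading principal minors. The step from convex combinations back to a discrete object is supplied by the theorem of \citet{Motzkin65}, which expresses the minimum of the form over the simplex through the independence number of the graph. The later proof of \citet{Vlassis14} computes the spectrum of the bordered matrix instead of its minors, and also rests on the Motzkin--Straus theorem. We know of no other proof.

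Here we use a block diagonal matrix with blocks of order one and two, and recover the discrete object by comparing each weight with~$1$. The only result we import is the NP-completeness of \sat{}.

The ingredients have precedents. Imposing several constraints through the simultaneous stability of small systems goes back at least to \citet{Blondel97}. The closest encoding we know is that of \citet[lemma 4]{Ahmadi26} for output feedback stabilization. Like ours, it has one quadratic inequality per variable and one linear inequality per clause, followed by rounding. They realize these inequalities by $4\times4$ blocks, which do not have the sign pattern needed here and are analyzed by a Lyapunov argument. A spectral radius is used to express a product of matrix entries by \citet[proposition 1]{Fercoq14}, and our $2\times2$ block is the smallest case of that device.

\section{The \mmatrix{} problem}

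We use the same definitions as \citet{Vlassis12}. A \emph{Z-matrix} is a real square matrix with no positive entry off the diagonal. A \emph{nonsingular M-matrix} is a Z-matrix whose eigenvalues all lie in the open right half-plane.

\begin{problem}[\mmatrix]
Decide whether the convex hull of given matrices $\A_1,\ldots,\A_k$ contains a nonsingular M-matrix.
\end{problem}

\begin{theorem}[\citealp{Vlassis12}]
\label{thm}
Deciding \mmatrix{} is NP-hard.
\end{theorem}

\begin{proof}
An instance of \sat{} has $n$ Boolean variables and $m$ clauses. Each clause is a set of three literals, a literal being a variable $x$ or its negation $\bar x$. It is NP-complete to decide whether some assignment makes at least one literal true in every clause \citep{Garey79}.

For a vector $\w$ that gives a real weight $w_\ell$ to each of the $2n$ literals $\ell$, let $\B(\w)$ be the block diagonal matrix with the blocks
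\begin{equation}
\label{eq-blocks}
\begin{bmatrix} 1 & -w_x\\ -w_{\bar x} & 1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix} w_a+w_b+w_c-3\end{bmatrix},
\end{equation}
one for each variable $x$ and one for each clause $\{a,b,c\}$. The reduction outputs the $2n$ integer matrices $\A_\ell=\B(4n\,\e_\ell)$, where $\e_\ell$ is the unit vector of the literal $\ell$. This takes polynomial time.

Since $\B$ is affine in $\w$, the convex hull of the $\A_\ell$ consists of the matrices $\B(\w)$ with $\w\geq0$ and $\sum_\ell w_\ell=4n$. Each of these is a Z-matrix, and its eigenvalues are the real numbers $1\pm\sqrt{w_xw_{\bar x}}$ and $w_a+w_b+w_c-3$. So it is a nonsingular M-matrix if and only if
\begin{align}
w_xw_{\bar x}&<1 \quad\text{for every variable } x, \label{eq-var}\\
w_a+w_b+w_c&>3 \quad\text{for every clause } \{a,b,c\}. \label{eq-clause}
\end{align}

Given a satisfying assignment, put weight $4$ on the $n$ true literals and weight $0$ on the others. The total weight is $4n$, every product in \eqref{eq-var} is $0$, and every sum in \eqref{eq-clause} is at least $4$. Hence the hull contains a nonsingular M-matrix.

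Conversely, suppose that $\w$ satisfies \eqref{eq-var} and \eqref{eq-clause}, and consider the literals of weight greater than $1$. By \eqref{eq-var} they do not include both a variable and its negation, so some assignment makes them all true. By \eqref{eq-clause} every clause contains one of them, so this assignment is satisfying.
\end{proof}

\paragraph{Remarks:}
The entries of the $\A_\ell$ are integers of absolute value at most $4n$, so the problem is NP-hard in the strong sense. Each $\A_\ell$ is a tridiagonal Z-matrix with just one nonzero entry off the diagonal. The block size cannot be lowered unless P${}={}$NP: for diagonal inputs it suffices to maximize the smallest diagonal entry over the hull, which is a linear program.

\citet{Vlassis12} also states hardness when there are as many input matrices as rows. We have $2n$ matrices of order $2n+m$. To make these numbers equal, add to the input $m$ equally spaced interior points of the segment from $\A_x$ to $\A_{\bar x}$, for any one variable $x$. The hull does not change.

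\section{Corollaries}

Our polytope consists of Z-matrices. As in \citet{Vlassis12}, hardness therefore carries over to each property that is equivalent, for Z-matrices, to being a nonsingular M-matrix. Having a nonnegative inverse is one example \citep[chapter 6]{Berman94}. For the two stability questions treated by Vlassis, we can argue directly from the eigenvalues found above.

\begin{problem}[Polytopic instability]
Decide whether the convex hull of given matrices contains a Hurwitz matrix, that is, one with all eigenvalues in the open left half-plane.
\end{problem}

Take the inputs $-\A_\ell$. A member $-\B(\w)$ of their hull is Hurwitz exactly when \eqref{eq-var} and \eqref{eq-clause} hold. The problem is thus strongly NP-hard for tridiagonal matrices with nonnegative off-diagonal entries. The corresponding question for interval families was shown to be NP-hard by \citet{Blondel97}. For affine subspaces, \citet{Ahmadi26} attribute strong NP-hardness to earlier work of Chaudhry.

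\begin{problem}[Minimize spectral radius]
Decide whether the convex hull of given nonnegative matrices contains a matrix of spectral radius below one.
\end{problem}

Take the nonnegative inputs $\N_\ell=\I-\A_\ell/(4n)$. Their hull consists of the matrices $\I-\B(\w)/(4n)$ with $\w\geq0$ and $\sum_\ell w_\ell=4n$. The eigenvalues of $\B(\w)$ are real and at most $4n$, because $\sqrt{w_xw_{\bar x}}\leq2n$ and $w_a+w_b+w_c\leq4n$. If $\lambda$ is the least of them, the spectral radius of $\I-\B(\w)/(4n)$ is therefore $1-\lambda/(4n)$. This is below one exactly when \eqref{eq-var} and \eqref{eq-clause} hold, so this problem too is strongly NP-hard for tridiagonal matrices. For polyhedra described by inequalities, \citet{Fercoq14} derived NP-hardness of minimizing the spectral radius from the hardness of linear multiplicative programming \citep{Matsui96}.

\citet{Vlassis12} further shows that it is NP-hard to decide whether a polytope contains a matrix of positive determinant. That result comes from his particular construction rather than from the statement of theorem~\ref{thm}, and we do not reprove it.

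\end{document}
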